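# On the Number of Trees Needed for Variance Estimation of Random Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random forest whose trees have correlation $1/\Lambda$ needs about $\Lambda$ trees to stabilize its prediction. We determine how many trees are needed to estimate the variance of that prediction. The base learner is a black box, the subsample size $k$ is any fixed fraction of the sample size $n$ below one, and the leading Hoeffding term need not dominate. The existing unbiased estimator requires $k\le n/2$ and can need order $\Lambda^2$ trees. Under a concentration condition, we show that the minimax number of trees grown in parallel is
$$\Lambda\exp\{(\log\Lambda)^{1/2+o(1)}\}.$$
An explicit ratio consistent estimator attains this budget, including when $k>n/2$. The lower bound also applies to confidence intervals whose length is within a constant factor of the standard error. Even when subsamples are chosen sequentially, $\Lambda$ times a power of $\log\Lambda$ trees are not enough.

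## 1 Introduction

Let $\mathcal D_n=\{X_i\}_{i=1}^n$ be i.i.d. with law $P$. Write $h(X_S;\omega)$ for the prediction of a tree fitted to the observations indexed by a size-$k$ set $S\subset[n]$. The randomization $\omega$ is drawn afresh for each tree, and the law of the prediction does not depend on the order of the inputs. With $\bar h=\mathrm E_\omega h$, the infinite forest is the U-statistic
$$U_n=\binom nk^{-1}\sum_{|S|=k}\bar h(X_S).$$
Put $\theta=\mathrm EU_n$, $\sigma^2=\mathrm{Var}(U_n)>0$ and $V^{(h)}=\mathrm{Var}\{h(X_S;\omega)\}<\infty$. Inference on $\theta$ usually proceeds through an estimate of $\sigma^2$.

Available estimators include little bags (Sexton and Laake, 2009; Athey et al., 2019), the infinitesimal jackknife (Wager et al., 2014) and the Monte Carlo scheme of Mentch and Hooker (2016). Consistency results for such methods rely on dominance of the linear Hoeffding term (Wager and Athey, 2018; Peng et al., 2021; Juergens, 2025). Xu, Zhu and Shao (2024) stress that this dominance is unreliable when $k$ is proportional to $n$. Their matched sample estimator, equivalent to that of Wang and Lindsay (2014), is unbiased for every kernel with $k\le n/2$. They prove ratio consistency for $k=O(n^{1/2-\epsilon})$ when all $\binom nk$ trees are grown, and leave $k>n/2$ open.

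However, their simulations expose a second obstacle. With $n=200$ and $k=100$, the unbiased estimator gives 90% intervals that cover 81% of the time with 2,000 trees and 86% with 20,000 trees in the MARS model. The variance of the forest itself changes by only 1% between these budgets. Is this demand for trees a defect of the estimator, or is it unavoidable without leading term dominance?

Existing budget calculations do not settle the question. Wager et al. (2014) argue that order $n$ trees suffice to approximate the infinitesimal jackknife, which may itself be biased. RoyChowdhury and Lam (2026) obtain valid intervals with any budget growing faster than $n/k$, for $k=o(n^{1/4})$. We know of no earlier lower bound that applies to all estimators.

We make three contributions. First, we construct an estimator for $k\le(1-\delta)n$ that uses $\Lambda^{1+o(1)}$ trees, where $\Lambda$ bounds $V^{(h)}/\sigma^2$. Its relative bias and Monte Carlo error are small with no further assumption on the kernel. Second, we prove that the factor $\Lambda^{o(1)}$ is necessary, and we identify it as $\exp\{(\log\Lambda)^{1/2+o(1)}\}$ for trees grown in parallel. Third, we show that sequential designs cannot reduce this factor to a power of $\log\Lambda$.

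## 2 Variance of U-statistics

A forest of $N$ trees on independent uniform subsamples has variance
$$(1-1/N)\sigma^2+V^{(h)}/N.$$
Its Monte Carlo error therefore becomes comparable to its sampling error at $N\approx V^{(h)}/\sigma^2$. This ratio, the reciprocal of the correlation between two trees, is our unit of cost.

Let $\bar h(X_S)-\theta=\sum_{\emptyset\ne A\subset S}g_{|A|}(X_A)$ be the orthogonal Hoeffding decomposition. Set $v_c=\binom kc\mathrm Eg_c^2$ and $p_c=\binom kc/\binom nc$, with $v_c=0$ for $c>k$. Then $\sum_cv_c\le V^{(h)}$ and $p_c\le(k/n)^c$. Orthogonality gives
$$\mathrm{Cov}\{\bar h(X_S),\bar h(X_{S'})\}=\sum_{c=1}^kv_c\frac{\binom{|S\cap S'|}{c}}{\binom kc},\qquad \sigma^2=\sum_{c=1}^kv_cp_c. \tag{1}$$
If $V^{(h)}\le\Lambda\sigma^2$ and $k/n$ stays below one, only the orders $c=O(\log\Lambda)$ contribute appreciably to $\sigma^2$. Both of our bounds start from this observation.

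## 3 Methodology

### 3.1 Existing Methods and Limitations

The matched sample estimator uses $B$ groups of $M$ disjoint subsamples. It equals the average within-group sample variance divided by $M$, minus the empirical variance of the group means. Both terms can be far larger than their difference.

**Example 1.** Let $n=Mk$ with $M\ge2$ fixed, and let $h=(\sqrt n/k)\sum_{i\in S}X_i+\tau\omega$, where $X_i$ and $\omega$ are standard normal. Then $\sigma^2=1$ and $V^{(h)}=M+\tau^2=:\Lambda$. Expanding the estimator as a quadratic form in the tree noises gives
$$\frac{\tau^2}{MB}\Big(\frac{\chi^2_{B(M-1)}}{M-1}-\chi^2_{B-1}\Big)+O_P(\tau/\sqrt B)+O_P(1),$$
with independent chi-squared variables. If $B\to\infty$ and $B=o(\Lambda^2)$, the first term dominates. The estimate is then negative with probability tending to $1/2$.

### 3.2 An Alternative View: Tilted Groups

We use large groups whose subsamples overlap slightly more than independent ones. Fix $\delta\in(0,1/2]$, assume $k\le(1-\delta)n$, and put $\alpha=1-\delta/2$.

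A *group with tilt* $t\in[0,\delta/2]$ shares one uniform sign vector $\zeta\in\{\pm1\}^n$. Given $\zeta$, its subsamples are drawn independently as follows.

1. Put each index $i$ in a pool $W$, independently with probability $\alpha(1+t\zeta_i)$.
2. If $|W|\ge(1-\delta)n$, draw $S$ uniformly from the size-$k$ subsets of $W$. Otherwise draw it uniformly from those of $[n]$.

Each $S$ is marginally uniform, so every tree can also be used for prediction. Define
$$F_t=\mathrm E\{h(X_S;\omega)\mid\zeta,\mathcal D_n\},\qquad J(t)=\mathrm{Var}(F_t\mid\mathcal D_n).$$
Thus $J(t)$ is a weighted bootstrap variance of the infinite forest.

**Proposition 3.1.** *For $n\ge n_0(\delta)$, integers $1\le L\le\log^2n$ and $0\le t\le\delta/2$,*
$$\Big|\sigma^2+\mathrm EJ(t)-\sum_{c=1}^Lv_cp_c(1+t^2)^c\Big|\le n^{-1/4}(1+t^2)^L\sigma^2+2e^{-\delta L/2}V^{(h)}.$$

The sum vanishes at $t^2=-1$, so $\sigma^2$ can be recovered by extrapolating $-\mathrm EJ$ to that point. The next polynomial does this using only small tilts.

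**Proposition 3.2.** *For integers $1\le r\le L$, let $m=\lceil4\sqrt{L/r}\rceil$ and $d=rm$. With $T_m$ the Chebyshev polynomial, define $q(x)=\sum_{i=0}^dq_ix^i$ by*
$$q(1+y)=\Big\{\frac{1-T_m(1-y)}{m^2y}\Big\}^r\prod_{j=1}^r\Big(1-\frac{y}{e^{j/L}-1}\Big).$$
*Then $q(1)=1$, $\ |q(e^{c/L})|\le e^{-r}$ for $c=1,\dots,L$, and $\sum_i|q_i|\le6^d$.*

Both proofs are in Appendix A. Extrapolation of resampling estimates is an old idea (Bickel and Yahav, 1988; Wang and Chen, 2015). The degree $d\asymp\sqrt{Lr}$ is familiar from approximate inclusion–exclusion (Linial and Nisan, 1990; Kahn et al., 1996).

### 3.3 Variance Estimation with Finitely Many Trees

**Algorithm 1 (Tilted group estimator).** The inputs are $\Lambda\ge1$ and an accuracy $\epsilon\in(0,1/2]$. The constant $C_0=C_0(\delta)$ is fixed in Appendix A.3.

1. Set $r=\lceil\log(4/\epsilon)\rceil$ and $L=\lceil C_0\log(\Lambda/\epsilon)\rceil$, and take $d,q$ from Proposition 3.2. Set $B=\lceil e^{14d}\rceil$ and $M=\lceil\Lambda B\rceil$.
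2. For $i=1,\dots,d$, grow $B$ independent groups of $M$ trees with tilt $t_i=(e^{i/L}-1)^{1/2}$.
3. Let $\hat J_i$ be the sample variance of these $B$ group means, minus $1/M$ times the average within-group sample variance.
4. Return $\hat V=-\sum_{i=1}^dq_i\hat J_i$ and the average $\tilde U$ of all trees.

Step 3 is the correction used for little bags. It ensures $\mathrm E(\hat J_i\mid\mathcal D_n)=J(t_i)$.

## 4 Theoretical Results

A *procedure with $N$ trees* sees $\mathcal D_n$, chooses size-$k$ sets $S_1,\dots,S_N\subset[n]$, and receives the corresponding tree predictions. It has no other access to $h$. It may be randomized and may even know $P$.

The procedure is *parallel* if it chooses all sets before seeing any prediction, as the methods cited above do. It is *sequential* if each set may depend on earlier predictions.

### 4.1 Assumptions

**Assumption 1.** $V^{(h)}\le\Lambda\sigma^2$.

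**Assumption 2.** $\mathrm E|J(t)-\mathrm EJ(t)|\le\eta\{\sigma^2+\mathrm EJ(t)\}$ for all $0\le t\le\delta/2$.

Assumption 1 defines the unit of cost. Assumption 2 asks that the bootstrap variance concentrate around its own mean, however biased that mean may be. Some restriction is needed even for a sample mean, whose variance can be carried by observations too rare to be seen. Section 5 verifies both assumptions for a standard forest model.

Let $\mathcal H(\Lambda,\eta)$ be the class of pairs $(h,P)$ satisfying both assumptions. Our asymptotic regime is
$$k/n\to\beta\in(0,1-\delta),\qquad\Lambda\to\infty,\qquad\eta=\Lambda^{-a},\qquad\sqrt n\,\eta\to\infty, \tag{R}$$
for any fixed $a>0$. Every $\beta\in(0,1)$ is covered by taking $\delta$ small.

### 4.2 Main Results

**Theorem 4.1 (Upper bound).** *There is a constant $C=C(\delta)$ with the following property. Put*
$$\Gamma=\exp\big\{C\sqrt{\log(\Lambda/\epsilon)\log(1/\epsilon)}\big\},$$
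*and suppose $n\ge\Gamma$ and $k\le(1-\delta)n$. Then Algorithm 1 is a parallel procedure with at most $\Lambda\Gamma$ trees. Under Assumption 1, each of*
$$|\mathrm E\hat V-\sigma^2|,\qquad \mathrm E|\hat V-\mathrm E(\hat V\mid\mathcal D_n)|,\qquad \mathrm E(\tilde U-U_n)^2$$
*is at most $\epsilon\sigma^2$. If Assumption 2 also holds, then*
$$\mathrm E|\hat V/\sigma^2-1|\le2\epsilon+\Gamma\eta.$$

**Theorem 4.2 (Lower bounds).** *Assume (R) and fix $\kappa>1$. There is $c_0=c_0(\beta,\kappa)>0$ such that the following holds for large $n$. Suppose a procedure with $N$ trees performs one of the following tasks, with probability at least $2/3$ for every $(h,P)\in\mathcal H(\Lambda,\eta)$:*

*(i) it returns $\hat V$ with $\sigma^2/\kappa\le\hat V\le\kappa\sigma^2$;*

*(ii) it returns an interval that contains $\theta$ and has length at most $\kappa\sigma$.*

*Then*
$$N\ge\begin{cases}\Lambda\exp\big\{c_0\sqrt{\log\Lambda/\log\log\Lambda}\big\}&\text{if the procedure is parallel},\\[2pt] \Lambda\exp\big\{c_0(\log\Lambda)^{1/3}\big\}&\text{if it is sequential.}\end{cases}$$
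*The bounds remain true if only nonrandomized kernels are allowed.*

The theorems are proved in Appendices A and B. Together they determine the required number of trees.

**Corollary 4.3 (Tree complexity).** *Assume (R) and fix $\epsilon\in(0,1)$. Let $N^*$ be the least budget with which a parallel procedure achieves $\Pr(|\hat V/\sigma^2-1|\le\epsilon)\ge2/3$ throughout $\mathcal H(\Lambda,\eta)$. Then*
$$N^*=\Lambda\exp\{(\log\Lambda)^{1/2+o(1)}\}.$$
*A budget of the same form gives $\hat V/\sigma^2\to1$ in $L^1$, uniformly over the class. If $(U_n-\theta)/\sigma$ is asymptotically standard normal, the normal interval based on $\tilde U$ and $\hat V$ then has its nominal asymptotic coverage.*

*Proof.* The lower bound is Theorem 4.2(i). For the rest, run Algorithm 1 with accuracy $1/\log\Lambda$. Then $\log\Gamma=O(\sqrt{\log\Lambda\log\log\Lambda})$, so (R) gives $\Gamma\eta\to0$ and eventually $n\ge\Gamma$. Apply Theorem 4.1 and Slutsky's lemma. ∎

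### 4.3 Proof Roadmap

For Theorem 4.1, only $L\asymp\log\Lambda$ orders matter, and a polynomial of degree about $\sqrt L$ handles all of them. Its coefficients and the fluctuations of $F_t/\sigma$ are both $e^{O(\sqrt L)}$. Hypercontractivity in the signs $\zeta$ removes any need for fourth moments of $h$.

For Theorem 4.2, we build two random kernels with very different values of $\sigma^2$, whose distributions of variance over orders have many equal moments. Moment matching is a standard device (Lepski et al., 1999), and our weights adapt the dual polynomial of Špalek (2008).

Matching moments is not enough, because highly overlapping subsamples can reveal the unmatched ones. We therefore add to both kernels a common component of order $L$, which contributes little to $\sigma^2$. The main step, Lemmas B.2 and B.3, shows that this component masks the remaining difference under every subsampling design.

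## 5 Application to Random Forests

### 5.1 Purely Random Forests with Small Leaves

Let $X_i=(x_i,y_i)$ with $|y_i|\le1$ and $\mathrm{Var}(y_i\mid x_i)\ge v_*>0$. Suppose the leaf $A_\omega$ containing the target point is drawn independently of the data, with $\Pr(x_1\in A_\omega\mid\omega)\le\lambda/n$. A tree averages the subsample responses in its leaf and returns zero if there are none. Put $\phi(x)=\Pr(x\in A_\omega)$ and $\Phi_j=n\,\mathrm E\phi(x_1)^j$.

**Proposition 5.1.** *If $\delta\le k/n\le1-\delta$, then Assumptions 1 and 2 hold with*
$$\Lambda=C/\Phi_2,\qquad\eta=C(\Phi_4^{1/2}+n^{-1/2})/\Phi_2,$$
*where $C=C(\delta,\lambda,v_*)$. For the centered forest of depth $\log_2n+O(1)$, with uniform covariates on $[0,1]^p$ and fixed $p\ge2$, one may take $\Lambda\asymp(\log n)^{(p-1)/2}$ and $\eta\asymp\Lambda^{-1/2}$.*

The proof is in Appendix C. Here the centered forest cuts at midpoints along uniformly chosen coordinates; see Biau (2012), and Klusowski (2021) for the order of its variance. By Theorem 4.1, $(\log n)^{(p-1)/2+o(1)}$ trees give a ratio consistent variance estimate for this forest at every fixed subsampling fraction in $(0,1)$.

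### 5.2 Bootstrap Forests

Allowing $k>n/2$ brings the resampling scheme of Breiman (2001) within scope. A bootstrap sample can be generated by drawing its pattern of multiplicities and assigning them to uniformly chosen distinct observations. More than $0.7n$ distinct observations are needed only with exponentially small probability.

For bounded trees, the bootstrap forest therefore differs by an exponentially small amount from a U-statistic with $k=\lfloor0.7n\rfloor$, whose $\omega$ includes the pattern and the assignment. Theorem 4.1 applies to this kernel.

## 6 Discussion

Without leading term dominance, variance estimation costs only slightly more than prediction, but the extra factor exceeds every power of $\log\Lambda$. Several questions remain.

First, the parallel bounds for fixed accuracy differ by a factor $\sqrt{\log\log\Lambda}$ inside the exponential. For sequential procedures, we only locate the exponent of $\log\Lambda$ between $1/3$ and $1/2$.

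Second, Algorithm 1 takes a bound $\Lambda$ as input, and its constants are far too conservative for direct use. We have not studied tuned versions numerically.

Lastly, the lower bounds concern the worst black-box kernel, and particular tree algorithms may be easier. The bias and Monte Carlo bounds apply to greedy trees, but we have not verified Assumption 2 for them.

## Appendix A: Proof of the Upper Bound

### A.1 Proof of Proposition 3.1

Let $S,S'$ be two subsamples of one group, with pools $W,W'$. They are conditionally independent given $\zeta$, and $\mathrm E(F_t\mid\mathcal D_n)=U_n$. By (1),
$$\sigma^2+\mathrm EJ(t)=\mathrm{Var}(F_t)=\sum_{c=1}^kv_cb_c,\qquad b_c=\mathrm E\binom{|S\cap S'|}c\Big/\binom kc.$$
Fix a set $A$ of size $c\le\min(L,k)$. By symmetry,
$$b_c=\Pr(A\subset S\cap S')/p_c=p_c\,\mathrm E\{\psi(W)\psi(W')\},\qquad\psi(W)=\Pr(A\subset S\mid W)/p_c.$$
Here $\psi(W)=\mathbf 1\{A\subset W\}\binom nc/\binom{|W|}c$ if $|W|\ge(1-\delta)n$, and $\psi(W)=1$ otherwise. Compare it with $\psi_0(W)=\mathbf 1\{A\subset W\}\alpha^{-c}$, for which
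$$\mathrm E\{\psi_0(W)\psi_0(W')\}=\prod_{i\in A}\mathrm E(1+t\zeta_i)^2=(1+t^2)^c.$$

Each pool size is $\mathrm{Binomial}(n,\alpha)$. Both are within $n^{2/3}$ of $\alpha n$, except with probability at most $4e^{-2n^{1/3}}$. When they are, $\psi=\psi_0\{1+O(Ln^{-1/3})\}$ for both pools. In all cases $\psi,\psi_0\le3^L$ for large $n$. Since $L\le\log^2n$, it follows that
$$|b_c-p_c(1+t^2)^c|\le n^{-1/4}p_c(1+t^2)^c$$
for $n\ge n_0(\delta)$.

Finally, $b_c$ is nonincreasing in $c$. Hence, for $L<c\le k$,
$$b_c\le b_L\le2\{(1-\delta)(1+\delta^2/4)\}^L\le2e^{-\delta L/2}.$$
Multiply these bounds by $v_c$ and sum. ∎

### A.2 Proof of Proposition 3.2

The identity $T_m'(1)=m^2$ gives $q(1)=1$. Put $y_c=e^{c/L}-1\in[c/L,2]$. For $c\le r$ we have $q(1+y_c)=0$. For $r<c\le L$, use $|1-T_m(1-y_c)|\le2$ and $|1-y_c/y_j|\le y_c/y_j$ to get
$$|q(1+y_c)|\le\prod_{j=1}^r\frac2{m^2y_j}\le\frac{(2L/m^2)^r}{r!}\le(e/8)^r\le e^{-r}.$$
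All roots of $q$ are real and positive, so its coefficients alternate in sign. Since $T_m(3)\le6^m$,
$$\sum_i|q_i|=|q(-1)|\le\Big(\frac{6^m}{2m^2}\Big)^r\prod_{j=1}^r\frac{3L}j\le6^d.\qquad∎$$

### A.3 Proof of Theorem 4.1

*Constants.* We have $r\le5\log(1/\epsilon)\le5L/C_0$. For $C_0\ge5$, this gives $r\le L$ and $4\sqrt{Lr}\le d\le5\sqrt{Lr}$. Thus $d/L$ is uniformly small when $C_0$ is large. Fix $C_0$ so that
$$\sqrt3\,t_d\le\delta/2,\qquad6^d\le e^{\delta L/4},\qquad2\Lambda e^{-\delta L/4}\le\epsilon/4.$$
Then fix $C$ so that $\Gamma\ge\max(e^{30d},n_0)$. The number of trees is $dBM\le\Lambda e^{30d}\le\Lambda\Gamma$.

Also $L\le d^2\le\log^2n$, so Proposition 3.1 applies. Since $(1+3t_i^2)^L\le e^{3d}$, it gives
$$\sigma^2+\mathrm EJ(t)\le3e^{3d}\sigma^2\qquad\text{for }0\le t\le\sqrt3\,t_d. \tag{2}$$

*Bias.* Put $t_0=0$. Because $J(0)=0$ and $\sum_iq_i=1$,
$$\sigma^2-\mathrm E\hat V=\sum_{i=0}^dq_i\{\sigma^2+\mathrm EJ(t_i)\}.$$
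Moreover, $\sum_iq_i(1+t_i^2)^c=q(e^{c/L})$. Propositions 3.1 and 3.2 now give
$$|\mathrm E\hat V/\sigma^2-1|\le e^{-r}+6^d\big(e^dn^{-1/4}+2\Lambda e^{-\delta L/2}\big)\le\epsilon.$$

*Monte Carlo error.* The function $F_t$ is multilinear in the pool probabilities. Hence
$$F_t=U_n+\sum_{A\ne\emptyset}t^{|A|}a_A\prod_{i\in A}\zeta_i,\qquad J(t)=\sum_{A\ne\emptyset}t^{2|A|}a_A^2,$$
where the $a_A$ depend on the data but not on $t$. Bonami's inequality (O'Donnell, 2014, Chapter 9) states that, for real numbers $u_A$,
$$\mathrm E\Big(\sum_Au_A\prod_{i\in A}\zeta_i\Big)^4\le\Big(\sum_A3^{|A|}u_A^2\Big)^2.$$
It follows that $\mathrm E\{(F_t-U_n)^4\mid\mathcal D_n\}\le J(\sqrt3t)^2$.

Fix $i$ and write the $b$th group mean as $F^{(b)}+e^{(b)}$, where $F^{(b)}$ is that group's value of $F_{t_i}$. Let $s_F^2$ and $s_e^2$ be the sample variances of these two sequences. The variance of a sample variance of $B\ge3$ i.i.d. terms is at most their fourth central moment divided by $B$. Conditioning on the data, we get
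$$\mathrm E|s_F^2-J(t_i)|\le\mathrm EJ(\sqrt3t_i)/\sqrt B.$$

The sample variance of the group means differs from $s_F^2$ by at most $2s_Fs_e+s_e^2$. Both $s_e^2$ and the within-group correction have mean at most $V^{(h)}/M\le\sigma^2/B$. Cauchy–Schwarz and (2) therefore yield
$$\mathrm E|\hat J_i-J(t_i)|\le9e^{3d}\sigma^2/\sqrt B.$$
Summing with weights $|q_i|$ gives $\mathrm E|\hat V-\mathrm E(\hat V\mid\mathcal D_n)|\le9e^{-2d}\sigma^2\le\epsilon\sigma^2$.

Given the data, the group means are independent with mean $U_n$. Thus $\mathrm E(\tilde U-U_n)^2\le3e^{3d}\sigma^2/B\le\epsilon\sigma^2$.

*Sampling error.* Assumption 2 and (2) give
$$\mathrm E|\mathrm E(\hat V\mid\mathcal D_n)-\mathrm E\hat V|\le6^d\cdot3e^{3d}\eta\sigma^2\le\Gamma\eta\sigma^2.$$
Adding the three errors completes the proof. ∎

## Appendix B: Proof of the Lower Bounds

In this appendix $\beta$ denotes $k/n$, which converges to a limit in $(0,1)$, and $n$ is large. Set
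$$s=\frac{1-\beta}\beta,\qquad K=\lceil200\kappa^2\rceil,\qquad L=\Big\lfloor\frac{\log\Lambda}{2\log(1/\beta)}\Big\rfloor,\qquad\tau^2=\frac\Lambda{2K}.$$
By (R), $\Lambda$ is at most polynomial in $n$, so $L=O(\log n)$. An integer $d\ge1$ with $\ell:=Kd^2<L$ will be chosen in Section B.3.

### B.1 Two Random Kernels

Let $\Delta_c$ be the Lagrange weights that recover the value at $0$ of a polynomial of degree at most $d$ from its values at the nodes $1,K,4K,\dots,d^2K$. Put $\Delta_0=-1$, and $\Delta_c=0$ at all other integers. Then
$$\sum_{c\ge0}\Delta_cf(c)=0\qquad\text{whenever }\deg f\le d. \tag{3}$$
Explicitly,
$$\Delta_1=\prod_{i=1}^d\frac{Ki^2}{Ki^2-1}\ge1,\qquad|\Delta_{Ki^2}|=\frac2{Ki^2-1}\cdot\frac{(d!)^2}{(d-i)!(d+i)!}.$$
The last fraction is at most one, so $\sum_{c\ge2}|\Delta_c|\le4/K$. Taking $f=1$ in (3) then shows $\sum_c|\Delta_c|\le3$.

For $u\in[0,1]$, define nonnegative weights
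$$w_c=u\Delta_c^++(1-u)\Delta_c^-+\mathbf 1\{c=0\}+K^{-1}\mathbf 1\{c=L\}.$$
The sum $\sum_{c\ge1}w_c$ lies in $[1/K,5/K]$ when $u=0$ and in $[1,2]$ when $u=1$. When $u=1$, we also have $w_0=1$ and $w_1\ge1$.

Let $P$ be uniform on $\{1,\dots,Q\}$. *Prior $u$* is the law of the kernel
$$h(x_1,\dots,x_k)=\sum_{c=0}^L\frac{\sqrt{w_c}}{(\beta k)^{c/2}}\sum_{i_1,\dots,i_c\in[k]}G_c(x_{i_1},\dots,x_{i_c})+\tau G_*(\{x_1,\dots,x_k\}).$$
The scalar $G_0$ and all entries of the arrays $G_1,\dots,G_L,G_*$ are independent standard normals. Once they are drawn, $h$ is a fixed symmetric kernel.

Given data with distinct values, the table $Y_S=h(X_S)$ is centered Gaussian, with
$$\mathrm{Cov}(Y_S,Y_{S'})=\sum_{c=0}^Lw_c\{1+\gamma(S,S')\}^c+\tau^2\mathbf 1\{S=S'\}, \tag{4}$$
where
$$\gamma(S,S')=\frac{|S\cap S'|}{\beta k}-1=\frac{\langle\mathbf 1_S-\beta\mathbf 1,\mathbf 1_{S'}-\beta\mathbf 1\rangle}{\beta k}.$$
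The kernel $\gamma$ is positive semidefinite, and $|\gamma(S,S')|\le\gamma(S,S)=s$.

**Lemma B.1.** *Fix a large $n$ and let $Q\to\infty$. Under priors 0 and 1, with probability tending to one, $(h,P)\in\mathcal H(\Lambda,\eta)$ and $|\theta-\sqrt{w_0}G_0|\le K^{-1/2}$. Also with probability tending to one, $\sigma^2\le6/K$ under prior 0 and $\sigma^2\ge1/2$ under prior 1.*

*Proof.* Let $Y^\circ_S=Y_S-\sqrt{w_0}G_0$, and let $\varphi$ be a measurable function of polynomial growth. Two independent data sets have $2n$ distinct values with probability tending to one. On that event, their tables $Y^\circ$ are independent Gaussian vectors with covariance (4), omitting $c=0$. For any data, the moments of $Y^\circ$ are bounded uniformly in $Q$. Computing the first two moments of $\mathrm E\{\varphi(Y^\circ)\mid G\}$ therefore shows that it converges in probability to the Gaussian expectation of $\varphi$.

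In particular, $\theta-\sqrt{w_0}G_0\to0$ in probability. The tree variance converges to
$$\sum_{c\ge1}w_c\beta^{-c}+\tau^2\le2\sqrt\Lambda+\frac\Lambda{2K}<\frac\Lambda K.$$
With $S,S'$ independent and uniform, $\sigma^2$ converges to
$$\sum_{c\ge1}w_c\,\mathrm E\{1+\gamma(S,S')\}^c+\tau^2\Big/\binom nk.$$
The hypergeometric bound of Hoeffding (1963) is $\mathrm Ee^{x(|S\cap S'|-\beta k)}\le e^{x^2k/8}$. Together with Jensen's inequality, it gives
$$1\le\mathrm E(1+\gamma)^c\le e^{L^2/(8\beta^2k)}=1+o(1).$$
So the limit of $\sigma^2$ is at least $\sum_{c\ge1}w_c$ and exceeds it by $o(1)$. This proves Assumption 1 and the bounds on $\sigma^2$.

For Assumption 2, we use the Johnson scheme (Delsarte, 1973). Functions on size-$k$ subsets split into orthogonal spaces $E_j$, $0\le j\le\min(k,n-k)$, of dimensions $\binom nj-\binom n{j-1}$. The space $E_0$ consists of the constants. Every matrix invariant under permutations of $[n]$ acts as a scalar on each $E_j$. Write $\Pi_j$ for the projection onto $E_j$.

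Now $J(t)$ is an invariant nonnegative quadratic form in $Y$ that vanishes on constants. It is therefore a nonnegative combination of the $\|\Pi_jY\|^2$, $j\ge1$. Under (4), each of these is a positive multiple of a chi-squared variable with at least $n-1$ degrees of freedom. Its mean absolute deviation divided by its mean is at most $\sqrt{2/(n-1)}<\eta$. The first paragraph transfers these finitely many strict inequalities to the realized kernel. The triangle inequality then gives Assumption 2 for all $t$. ∎

### B.2 Information in the Tree Predictions

Condition on distinct data and on the random seed of the procedure. Since $h$ is not randomized, we may assume that no set is queried twice. Put $T=N/\tau^2$ and assume $T\ge K$.

Let $y\in\mathbb R^N$ be the vector of predictions and $P_u$ its law. Let $\Sigma$ be the matrix (4) restricted to the queried sets, and let $H_j$ have entries $\gamma(S_t,S_{t'})^j$. By the Schur product theorem, $H_j\succeq0$ and
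$$\Sigma\succeq\tau^2I+K^{-1}\sum_{i=0}^L\binom LiH_i. \tag{5}$$
By (3), the powers of $\gamma$ up to $d$ cancel in the derivative with respect to $u$:
$$\partial_u\Sigma=\sum_{j=d+1}^\ell D_jH_j,\qquad D_j=\sum_c\Delta_c\binom cj,\qquad|D_j|\le3(e\ell/j)^j. \tag{6}$$

Write $\Sigma=RR^\top$ for the Cholesky factorization, and set $z=R^{-1}y$ and $A_j=R^{-1}H_jR^{-\top}\succeq0$. From (5), for $1\le j\le L$,
$$\|A_j\|_{\rm op}\le K\Big/\binom Lj\le K(j/L)^j,\qquad\mathrm{tr}A_j\le Ts^j. \tag{7}$$

Multiplying successive conditional densities shows that the density of $y$ is the $N(0,\Sigma)$ density evaluated at $y$. This also holds for sequential procedures, where the queried sets are functions of $y$. Each $z_t$ is standard normal given the earlier predictions. Differentiating the density in $u$ gives
$$\mathrm{TV}(P_0,P_1)\le\frac14\sup_u\sum_{j=d+1}^\ell|D_j|\,(\mathrm E_uZ_j^2)^{1/2},\qquad Z_j=z^\top A_jz-\mathrm{tr}A_j. \tag{8}$$

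For a parallel procedure, $A_j$ is deterministic and $\mathrm E_uZ_j^2=2\|A_j\|_F^2$. We bound this norm by a positive definiteness argument in the spirit of Delsarte (1973). The arcsine expansion below also appears in van Apeldoorn et al. (2020).

**Lemma B.2 (Masking).** *For every design and $1\le j\le L$,*
$$\|A_j\|_F\le3T\,(C_1j\log L/L)^j,$$
*where $C_1\ge1$ depends only on the limit of $k/n$.*

*Proof.* Put
$$b=\min\{e^{-2},1/(2es)\},\qquad\nu=\lceil j\log\{(1+s)L\}\rceil,\qquad\vartheta=bL/\nu,\qquad\mu=\{\pi/(2\vartheta)\}^j.$$
Then $\nu\ge j$ and
$$e^{-\nu}s^j\le L^{-j}\le\mu\le(C_1j\log L/L)^j.$$
Expand $(\arcsin x)^j=\sum_ia_ix^i$. The coefficients are nonnegative and sum to $(\pi/2)^j$. Define
$$f(x)=\vartheta^{-j}\sum_{i\le\nu}a_i\sin^i(\vartheta x)=x^j+\sum_{i>\nu}f_ix^i.$$
The second form follows from $\arcsin(\sin\vartheta x)=\vartheta x$ near zero, and it holds everywhere because $f$ is entire.

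The function $f$ is a combination of complex exponentials with frequencies at most $bL$ in absolute value. Their coefficients have total modulus at most $\mu$. Hence $|f|\le\mu$ on $\mathbb R$, and
$$|f_i|\le\mu(bL)^i/i!\le\mu(ebL/i)^i.$$
For $\nu<i\le L$, this gives $|f_i|\le\mu e^{-\nu}\binom Li$. The terms with $i>L$ contribute at most $\mu\sum_{i>L}2^{-i}\le\mu$ on $[-s,s]$.

Apply the expansion of $f$ entrywise to $\gamma(S_t,S_{t'})$. By (5),
$$H_j=\Omega-\sum_{\nu<i\le L}f_iH_i\preceq\Omega+K\mu e^{-\nu}\Sigma,$$
where $\Omega$ is symmetric with entries bounded by $2\mu$. Thus
$$A_j\preceq R^{-1}\Omega R^{-\top}+K\mu e^{-\nu}I,\qquad\|R^{-1}\Omega R^{-\top}\|_F\le2\mu N/\tau^2=2\mu T.$$
Take the trace against $A_j\succeq0$, and use (7) and $K\le T$:
$$\|A_j\|_F^2\le2\mu T\|A_j\|_F+K\mu e^{-\nu}Ts^j\le2\mu T\|A_j\|_F+\mu^2T^2.$$
Therefore $\|A_j\|_F\le3\mu T$. ∎

For a sequential procedure, $A_j$ depends on $z$. We handle this with the dyadic argument behind the Rademacher–Menshov inequality.

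**Lemma B.3.** *For every sequential procedure and $1\le j\le L$, with $m=\lceil\log_2N\rceil$,*
$$\mathrm E_uZ_j^2\le6m^2KT(sj/L)^j.$$

*Proof.* Choose vectors $\chi(S)$ with $\langle\chi(S),\chi(S')\rangle=\gamma(S,S')^j$, and put $\psi_t=\sum_{t'\le t}(R^{-1})_{tt'}\chi(S_{t'})$. Then $A_j$ is the Gram matrix of the $\psi_t$. Each $\psi_t$ depends only on $S_1,\dots,S_t$, so it is determined by $z_1,\dots,z_{t-1}$.

Let $\rho_1=K(j/L)^j$ and $\rho_2=Ts^j$. By (7), on every path,
$$\sum_t\psi_t\psi_t^\top\preceq\rho_1I,\qquad\sum_t\|\psi_t\|^2\le\rho_2.$$
For $\mathcal B\subset[N]$, write $\Psi_{\mathcal B}=\sum_{t\in\mathcal B}z_t\psi_t$. Then
$$Z_j=\sum_t\big\{\|\psi_t\|^2(z_t^2-1)+2z_t\langle\psi_t,\Psi_{[t-1]}\rangle\big\}$$
is a sum of martingale differences. Consequently,
$$\mathrm EZ_j^2=2\,\mathrm E\sum_t\|\psi_t\|^4+4\,\mathrm E\sum_t\langle\psi_t,\Psi_{[t-1]}\rangle^2.$$
The first sum is at most $\rho_1\rho_2$.

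Each set $[t-1]$ is a disjoint union of at most $m$ dyadic blocks, with lengths among $1,2,\dots,2^{m-1}$. Let $\mathcal B$ range over all dyadic blocks of these lengths in $[N]$. Cauchy–Schwarz gives
$$\sum_t\langle\psi_t,\Psi_{[t-1]}\rangle^2\le m\sum_{\mathcal B}\sum_t\langle\psi_t,\Psi_{\mathcal B}\rangle^2\le m\rho_1\sum_{\mathcal B}\|\Psi_{\mathcal B}\|^2.$$
We have $\mathrm E\|\Psi_{\mathcal B}\|^2=\mathrm E\sum_{t\in\mathcal B}\|\psi_t\|^2$, and each $t$ lies in at most $m$ blocks. Hence $\mathrm EZ_j^2\le(2+4m^2)\rho_1\rho_2$. ∎

### B.3 Proof of Theorem 4.2

Suppose $N$ is below the stated bound. By adding unused trees, we may assume $N\ge\Lambda/2$, so that $T\ge K$.

For a parallel procedure, choose $d=\lfloor\{L/(2eC_1K\log L)\}^{1/2}\rfloor$. Equations (6) and (8) and Lemma B.2 give
$$\mathrm{TV}(P_0,P_1)\le4T\sum_{j>d}\Big(\frac{eC_1\ell\log L}L\Big)^j\le4T\,2^{-d}.$$
For a sequential procedure, choose $d=\lfloor\{L/(4e^2sK^2)\}^{1/3}\rfloor$. Lemma B.3 gives
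$$\mathrm{TV}(P_0,P_1)\le2m\sqrt{KT}\sum_{j>d}\Big(\frac{e^2s\ell^2}{jL}\Big)^{j/2}\le2m\sqrt{KT}\,2^{-d}.$$

In both cases $\ell<L$ for large $n$. Since $T=2KN/\Lambda$, $L\asymp\log\Lambda$ and $m=O(L)$, the relevant bound tends to zero when $c_0$ is small. The bounds are uniform in $Q$, the distinct data and the seed. Choose $Q=Q_n$ so large that ties in the data and the exceptional events of Lemma B.1 have probability $o(1)$. The laws of the procedure's output under the two priors are then $o(1)$ apart in total variation.

*Task (i).* Under prior 0, $\hat V\le6\kappa/K$ with probability at least $2/3-o(1)$. Under prior 1, $\hat V\ge1/(2\kappa)$ with probability at least $2/3-o(1)$. These events are disjoint, which is a contradiction.

*Task (ii).* Under prior 0, the interval has length at most $\kappa\sqrt{6/K}$ with probability at least $2/3-o(1)$. The same must hold under prior 1, where the interval also covers $\theta$ with probability at least $2/3-o(1)$. By Lemma B.1, its midpoint is then within $3\kappa/\sqrt K$ of $G_0$ with probability at least $1/3-o(1)$ under prior 1.

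Fix distinct data, and let $\bar G$ be the average of the $G_1(X_i)$. Under prior 1, the table $Y$ is a function of $G_0+\sqrt{w_1n}\,\bar G$ and of variables independent of $(G_0,\bar G)$. Given all of these, $G_0$ is normal with variance $w_1/(1+w_1)\ge1/2$. Any estimator is therefore within $3\kappa/\sqrt K$ of $G_0$ with probability at most $6\kappa/\sqrt{\pi K}<1/4$. This is again a contradiction. ∎

## Appendix C: Proof of Proposition 5.1

*Assumption 1.* Write $U_n=\sum_ia_iy_i$, with weights depending only on the covariates. Conditioning on the covariates gives $\sigma^2\ge v_*n\,\mathrm Ea_1^2$. Jensen's inequality gives $\mathrm E(a_1\mid x_1)\ge(k/n)\phi(x_1)/(1+\lambda)$. Thus $\sigma^2\ge\Phi_2/C$, while $V^{(h)}\le1$.

*Reduction to independent inclusion.* Let $\nu_\omega$ be the number of observations in $A_\omega$. Given $\omega$, it is binomial with mean at most $\lambda$. Let $\tilde S$ keep each member of the pool $W$ independently with probability $k/(\alpha n)$. Define $\tilde F$ and $\tilde J$ as $F_t$ and $J(t)$, with $\tilde S$ in place of $S$.

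Reveal one at a time which pool members in the leaf belong to $S$. Each conditional inclusion probability is within $C(\nu_\omega+||W|-\alpha n|)/n$ of $k/(\alpha n)$. So $S$ and $\tilde S$ can be coupled to disagree in the leaf with conditional probability at most
$$C\nu_\omega(\nu_\omega+||W|-\alpha n|)/n.$$
This bound holds trivially when $|W|<(1-\delta)n$ or $\nu_\omega>n/4$. Predictions are bounded by one, so $\mathrm E(F_t-\tilde F)^2\le C/n$ and $\mathrm E|J(t)-\tilde J|\le Cn^{-1/2}$.

*Assumption 2.* We have $\tilde F=\mathrm E_\omega f_\omega$, where $|f_\omega|\le1$ and $f_\omega$ depends only on the observations in $A_\omega$ and their signs. Hence
$$\tilde J=\mathrm E_{\omega,\omega'}\mathrm{Cov}_\zeta(f_\omega,f_{\omega'}),$$
and the covariance vanishes unless the two leaves share an observation. Given $\omega$ and the data, this has probability at most $Z_\omega=\sum_{l:x_l\in A_\omega}\phi(x_l)$.

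Deleting observation $i$ affects a covariance only if $x_i$ lies in one of the two leaves. It therefore changes $\tilde J$ by at most $4\mathrm E_\omega[\mathbf 1\{x_i\in A_\omega\}Z_\omega]$. The Efron–Stein and Cauchy–Schwarz inequalities give
$$\mathrm{Var}(\tilde J)\le16\,\mathrm E\sum_i\phi(x_i)\mathbf 1\{x_i\in A_\omega\}Z_\omega^2=16\,\mathrm EZ_\omega^3\le16\,\mathrm E\Big[\nu_\omega^2\sum_{l:x_l\in A_\omega}\phi(x_l)^3\Big]\le C\Phi_4.$$
Thus $\mathrm E|J(t)-\mathrm EJ(t)|\le C(\Phi_4^{1/2}+n^{-1/2})$. Dividing by $\sigma^2\ge\Phi_2/C$ proves Assumption 2.

*Centered forests.* At depth $D$, the leaf is the dyadic box containing the target with side lengths $2^{-m_1},\dots,2^{-m_p}$. The vector $\mathbf m$ is multinomial with $D$ trials and equal probabilities. For independent copies $\mathbf m^{(b)}$,
$$\Phi_j=n\,\mathrm E\,2^{-\sum_l\max_{b\le j}m_l^{(b)}},\qquad n2^{-D}\asymp1.$$
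By Stirling's formula, the largest atom of $\mathbf m$ and $\Pr(\mathbf m^{(1)}=\mathbf m^{(2)})$ are both of order $D^{-(p-1)/2}$. This gives $\Phi_2\gtrsim D^{-(p-1)/2}$. Moreover,
$$\sum_l\max_{b\le4}m_l^{(b)}\ge D+\frac16\sum_{b=2}^4\|\mathbf m^{(b)}-\mathbf m^{(1)}\|_1.$$
Conditioning on $\mathbf m^{(1)}$ and summing the three geometric series gives $\Phi_4\lesssim D^{-3(p-1)/2}$. Since $D\asymp\log n$, the stated values of $\Lambda$ and $\eta$ follow. ∎
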